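# Address Context Bias in Multiple Instance Learning: A Sharp Threshold for Instance-level Label Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

*Multiple Instance Learning* (MIL) trains classifiers from labels attached to bags. Existing instance-level guarantees rely on negative bags to represent the negative instances inside positive bags. This fails when an object comes with its own context. In this paper, we allow an arbitrary context and assume only that one positive instance in each positive bag is independent of the rest of that bag. Let $R^*$ be the best error in a class of VC dimension $d$, divided by the error of always predicting negative. We prove a sharp threshold at $R^*=1/2$. Below it, for a fixed mean number of positives per bag, polynomially many bags reduce the class to a list whose size does not depend on $d$ and which contains a near-optimal classifier. With one positive per bag of size $k$, the list has the optimal size $O(k)$, and $O(\log k)$ labeled instances then give the fully supervised rate up to logarithms. Above the threshold, exponentially many bags or $\Omega(d)$ labeled bags can be necessary.

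## 1 Introduction

In a multiple instance learning (MIL) task, a bag is labeled positive when it contains a positive instance, and the instance labels are hidden. Tasks of this kind arise in drug design, pathology and image segmentation. In many of them the instance labels are the real goal.

Bag-level methods do not target this goal. Instance-level methods do, but their guarantees use negative bags to learn what negative instances look like. In particular, Peng and Zhang [2019] estimate the instance-level risk without bias, assuming that instances are i.i.d. and that their distribution given the instance label does not depend on the bag label. Real bags often violate both conditions [Carbonneau et al., 2018]. If water appears only in pictures of boats, that estimator scores water as boat, however many bags it sees. We call this *context bias*.

In this work, we determine when context bias can be removed. We place no condition on the negative bags, and none on the context except that it is independent of one positive instance. This instance contributes a linear factor to the generating function of the number of instances that a classifier flags. The root of the factor lies inside the unit disc exactly when the classifier recalls more than half of the positives. Our contributions are as follows:

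- We express the instance-level risk exactly in terms of bags, under arbitrary context (Theorem 1). With one positive per bag, any classifier of risk below $1/2$ can then be improved to the best in class at the supervised rate (Theorem 2).
- We prove that no initial classifier is needed. If $R^*<1/2$, polynomially many bags determine a near-optimal classifier up to a list whose size is independent of $d$, also when bags contain several positives (Theorem 3).
- We prove that $1/2$ cannot be replaced by any larger constant (Theorem 4).

## 2 Related Work

Since Dietterich et al. [1997], MIL has developed along a bag-level line and an instance-level line.

In the bag-level line, Sabato and Tishby [2012] bound the sample complexity for arbitrary bag distributions, and Ilse et al. [2018] learn bag representations by attention. Accuracy on bags does not imply accuracy on instances, since the context may predict the bag label. Jang and Kwon [2024] study conditions under which deep MIL models are learnable at both levels.

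In the instance-level line, Diverse Density [Maron and Lozano-Pérez, 1998] seeks a point common to the positive bags. Auer et al. [1998] and Blum and Kalai [1998] give PAC guarantees for i.i.d. instances. Doran and Ray [2016] allow bag-specific distributions, provided that every negative instance can be seen in negative bags. Peng and Zhang [2019] allow overlapping classes, with an estimator of the type used in positive-unlabeled learning [du Plessis et al., 2014]. Katz-Samuels et al. [2019] and Applebaum et al. [2026] treat related weak labels, again with one fixed distribution per class. None of these results covers a context that never occurs in negative bags.

The idea of improving a weak predictor through independence comes from co-training [Blum and Mitchell, 1998] and unsupervised risk estimation [Steinhardt and Liang, 2016]. There the independent views are given, whereas here the split of a bag into object and context is hidden. We use lists as in list-decodable learning [Charikar et al., 2017]. Polyanskiy et al. [2017] found a transition at $1/2$ in lossy population recovery, also by complex analysis. One of our lemmas borrows the conditioning argument of Raghavendra and Tan [2012] and the choice of scales of Alon et al. [2000].

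## 3 Preliminaries and Problem Statement

### 3.1 Multiple Instance Learning

A bag is a multiset of at most $k\ge2$ points of $\mathcal X$. We identify a classifier with the set that it labels positive, and write $B(A)$ for the number of instances of $B$ in $A$. Let $\mu(A)$ and $\mu^-(A)$ be the mean counts in a positive and a negative bag. Unless stated otherwise, $B$ is a positive bag.

The learner receives $n$ independent bags of each label. Let $\kappa\ge1$ be the mean number of positive instances in a positive bag. Let $P$ be their distribution, so that on average $\kappa P(A)$ of them fall in $A$. Like Peng and Zhang [2019], we take the class prior, that is $\kappa$, to be known. As in their experiments, the two bag labels are equally likely.

### 3.2 Instance-level Risk Minimization in MIL

A classifier $h$ has $\kappa(1-P(h))$ false negatives and $\mu(h)-\kappa P(h)+\mu^-(h)$ false positives per pair of bags, on average. Its error rate divided by that of the all-negative classifier is therefore

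$$R(h)=1-2P(h)+\frac{\mu(h)+\mu^-(h)}{\kappa}.\tag{1}$$

Note that $R(h)\ge1-P(h)$ and $\mu(h)+\mu^-(h)\le\kappa(1+R(h))$. Only the recall $P(h)$ is unobservable.

Let $\mathcal H$ have VC dimension $d\ge1$, with the usual measurability conditions. Let $h^*$ minimize $R$ over $\mathcal H$, and put $R^*=R(h^*)$. A *seed* is a classifier with risk below $1/2$. Throughout, $\gamma,\varepsilon,\delta\in(0,1/2]$.

### 3.3 Learning with a List

Suppose that every positive bag consists of the same $k$ points, none of which occurs in negative bags. Any one of them could be the positive instance, and no classifier has $R<1$ under two of these explanations. So in general the learner must output a list, of size at least $k$.

By (1) and Hoeffding's inequality, $O(\varepsilon^{-2}\log(L/\delta))$ labeled positive instances, together with the bags, select from a list of size $L$ with loss $\varepsilon$. Thus $\log L$ measures the instance-level supervision that is still needed.

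## 4 Methodology

We make one assumption.

**Independent witness.** A positive bag is $B=\{X\}+Z$, where $X\sim P$ is a positive instance and $Z$ is independent of $X$.

The bag $Z$ is otherwise arbitrary. Its instances may be dependent, may overlap with $P$, and may include further positives. The assumption holds whenever instances are drawn independently from class-conditional distributions given their labels, as in Peng and Zhang [2019].

### 4.1 Estimate $R$ without Instance Labels

**Theorem 1.** *Let $\kappa=1$ and let $g$ be a seed. The smallest root of $G(t)=\mathbb E(1-t)^{B(g)}$ in $[0,2]$ is $t=1/P(g)$. At this root, put $w(B,x)=(1-t)^{B(g)-g(x)}\in[-1,1]$. Then, for every classifier $h$,*

$$P(h)=\frac{\mathbb E\sum_{x\in B}h(x)w(B,x)}{t\,\mathbb E\sum_{x\in B}g(x)w(B,x)},\tag{2}$$

*and the denominator is at least $1/2$.*

*Proof.* Let $p=P(g)$ and $e=\mathbb EZ(g)$. Since $1-p+e\le R(g)<1/2$, we have $p>1/2$ and $e<p-1/2$. By independence,

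$$G(t)=(1-pt)N(t),\qquad N(t)=\mathbb E(1-t)^{Z(g)}.$$

The function $N$ is $e$-Lipschitz on $[0,2]$, and $N(0)=1$. Hence $N\ge1-e/p\ge1/2$ on $[0,1/p]$, which identifies the root.

In the numerator of (2), the term $x=X$ has mean $P(h)N(t)$. Every other term contains the independent factor $1-tg(X)$, whose mean is zero. Taking $h=g$ shows that the denominator is $N(t)$. ∎

### 4.2 Consistency with a Seed

Replace the expectations in Theorem 1 and in (1) by sample means, and let $\hat h$ minimize the resulting estimate $\hat R$ over $\mathcal H$. This takes one scalar root search and one cost-sensitive empirical risk minimization. The remaining theorems are proved in the appendices.

**Theorem 2.** *Let $\kappa=1$ and let $g\in\mathcal H$ be a fixed classifier with $R(g)\le1/2-\gamma$. For an absolute constant $C$, if*

$$n\ge C\varepsilon^{-2}\big(kd\log^2(2k)+(k+\gamma^{-2})\log(1/\delta)\big),$$

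*then $R(\hat h)\le R^*+\varepsilon$ with probability at least $1-\delta$.*

**Remark 1.** Even with all instance labels, $\Omega(kd/\varepsilon^2)$ bags are needed for $d\ge2$ and small $\varepsilon$. Let $Z$ be empty. Let $X$ be a fixed point with probability $3/4$, and uniform on $d-1$ other points otherwise. For each of these $d-1$ points, let a negative bag consist of $k$ copies of it with probability $(1\pm\varepsilon)/(4k(d-1))$. Otherwise the negative bag is a dummy point. Each sign affects the risk by order $\varepsilon/d$ and the KL divergence by $O(n\varepsilon^2/(kd))$, so Assouad's lemma applies.

Bag labels provide a seed whenever the context imitates the object less than perfectly, by a margin comparable to $R^*$.

**Corollary 1.** *Let $\kappa=1$ and $0<\theta\le1$. Suppose that $\mathbb E|Z(h)-1|+\mu^-(h)\ge\theta$ for all $h\in\mathcal H$, and that $R^*\le\theta/5$. Then $\tilde O(kd(\varepsilon^{-2}+\theta^{-2}))$ bags give a single classifier of risk at most $R^*+\varepsilon$ with high probability. No instance labels are used.*

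*Proof.* Put $J(h)=\mathbb E|B(h)-1|+\mu^-(h)$, so $J\le R$. By the bound (3) in Appendix A, minimizing the empirical $J$ gives $g$ with $J(g)\le\theta/4$. With $p=P(g)$, independence yields

$$J(g)\ge p\,\big(\mathbb EZ(g)+\mu^-(g)\big)+(1-p)\theta.$$

Thus $p\ge3/4$ and $R(g)\le J(g)/\min(\theta,3/4)\le1/3$. Apply Theorem 2 to fresh bags. ∎

### 4.3 Learn without a Seed

Our main result needs no seed, no condition on the context, and no restriction to one positive per bag.

**Theorem 3.** *Suppose that $R^*\le1/2-\gamma$. There are a constant $C=C(\kappa,\gamma)$ and a learner whose list contains, with probability at least $1-\delta$, a classifier of risk at most $R^*+\varepsilon$, within the following bounds.*

*(a) For every $\kappa$, it suffices that*
$$n\ge C\,(d+\log(1/\delta))\,(k/\varepsilon)^{O(\kappa^2/\gamma^2)},$$
*and the list has size at most $\exp\big(Ck^{O(\kappa^2/\gamma^2)}\big)$.*

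*(b) For $\kappa=1$, it suffices that*
$$n\ge C\,(d+\log(1/\delta))\big(k^9+k\varepsilon^{-2}\log^2(2k)\big),$$
*and the list has size at most $Ck$.*

**Remark 2.** In (a), the number of labeled instances needed to finish is polynomial in $k$ and $1/\varepsilon$, and independent of $d$. In (b), the list is obtained by applying Theorem 2 to $Ck$ possible seeds, so it is enough to select a seed. This takes $O_\gamma(\log(k/\delta))$ labeled instances, independently of both $d$ and $\varepsilon$. By Section 3.3 and Remark 1, the list size has optimal order and the $\varepsilon^{-2}$ term is optimal up to logarithms.

### 4.4 Failure above One Half

**Theorem 4.** *For every $\gamma>0$ there are $c>0$ and $k_0$ with the following property. For all $k\ge k_0$ and $d\ge30$, there are a class of VC dimension $d$ and a family of distributions with an independent witness, $\kappa=1$ and $R^*\le1/2+\gamma$. Consider any learner that receives $n\le e^{ck}$ bags of each label and at most $d/100$ further fully labeled bags, and outputs at most $e^{d/100}$ classifiers. For some distribution in the family, with probability at least $3/4$, all its classifiers have risk at least $R^*+c$.*

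For example, take $\kappa=1$ and $d=k^{10}$. Just below the threshold, polynomially many bags and $O(\log k)$ labeled instances suffice. Just above it, $e^{ck}$ bags and $k^{10}/100$ fully labeled bags do not.

## 5 Conclusion

This work shows that one independent witness can replace the i.i.d. assumption of instance-level MIL, and that the replacement works under arbitrary context up to a sharp threshold. The best classifier must make fewer than half as many mistakes as the all-negative one.

The results are statistical. The learner of Theorem 3 searches exhaustively, and its constant comes from a compactness argument and is not explicit. We leave open the case $R^*=1/2$ and whether the list in part (a) can have polynomial size.

## References

- N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 2000.
- L. Applebaum, R. Busa-Fekete, A. Chen, C. Gentile, T. Koren, A. Mokhtari. Statistical learning from attribution sets. arXiv:2602.06276, 2026.
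- P. Auer, P. Long, A. Srinivasan. Approximating hyper-rectangles: learning and pseudorandom sets. *JCSS*, 1998.
- A. Blum, A. Kalai. A note on learning from multiple-instance examples. *Machine Learning*, 1998.
- A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.
- M.-A. Carbonneau, V. Cheplygina, E. Granger, G. Gagnon. Multiple instance learning: a survey of problem characteristics and applications. *Pattern Recognition*, 2018.
- M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. *STOC*, 2017.
- T. Dietterich, R. Lathrop, T. Lozano-Pérez. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 1997.
- G. Doran, S. Ray. Multiple-instance learning from distributions. *JMLR*, 2016.
- M. du Plessis, G. Niu, M. Sugiyama. Analysis of learning from positive and unlabeled data. *NIPS*, 2014.
- M. Ilse, J. Tomczak, M. Welling. Attention-based deep multiple instance learning. *ICML*, 2018.
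- J. Jang, H.-Y. Kwon. Are multiple instance learning algorithms learnable for instances? *NeurIPS*, 2024.
- J. Katz-Samuels, G. Blanchard, C. Scott. Decontamination of mutual contamination models. *JMLR*, 2019.
- Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 2001.
- O. Maron, T. Lozano-Pérez. A framework for multiple-instance learning. *NIPS*, 1998.
- M. Peng, Q. Zhang. Address instance-level label prediction in multiple instance learning. arXiv:1905.12226, 2019.
- Y. Polyanskiy, A. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- S. Sabato, N. Tishby. Multi-instance learning with any hypothesis class. *JMLR*, 2012.
- J. Steinhardt, P. Liang. Unsupervised risk estimation using only conditional independence structure. *NIPS*, 2016.

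## A Proof of Theorem 2

We use the following result of Li et al. [2001]. Let a $[0,1]$-valued class have pseudo-dimension $D$, and let $\alpha,\nu\in(0,1/2]$. If $n\ge C(D\log(1/\nu)+\log(1/\delta))/(\alpha^2\nu)$, then with probability $1-\delta$ every $f$ in the class satisfies

$$|\hat{\mathbb E}f-\mathbb Ef|\le\alpha(\hat{\mathbb E}f+\mathbb Ef+\nu).\tag{3}$$

Let $\alpha$ be a small absolute multiple of $\varepsilon$. The root $t=1/P(g)$ lies in $[1,2-2\gamma]$.

On even $m$, and on odd $m$, the function $m\mapsto(1-t')^m$ is monotone and bounded by one for $t'\in[0,2]$. Uniform convergence for half-lines therefore gives $\sup|\hat G-G|\le\alpha\gamma$.

By the proof of Theorem 1, $G(t')\ge(t-t')/4$ for $t'\le t$. Also $N\ge1/4$ on $[t,t+\gamma]$, so $G(t')\le-(t'-t)/8$ there. The smallest empirical root is thus within $8\alpha\gamma$ of $t$. Since

$$z\mapsto z^m\text{ is }(1/\gamma)\text{-Lipschitz on }[-1+\gamma,1-\gamma]\text{ for every }m,\tag{4}$$

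each empirical weight is within $8\alpha$ of $w(B,x)$.

Apply (3) with $\nu=1/k$ to the classes $B\mapsto k^{-1}\sum_{x\in B}h(x)v(B,x)$. Here $v$ is $1$ or the positive or negative part of $w$. Do the same with $v=1$ for negative bags. By Sauer's lemma, these classes have pseudo-dimension $O(d\log 2k)$.

All the means in (1) and (2) are then estimated within $O(\alpha)(1+\mu(h)+\mu^-(h))$. The denominator is at least $1/2$ and is estimated within $O(\alpha)$. Hence $|\hat R(h)-R(h)|\le O(\alpha)(2+R(h))$ for all $h\in\mathcal H$. As $R^*<1/2$, the theorem follows. ∎

## B Proof of Theorem 3

Halve $\gamma$, so that $R^*\le1/2-2\gamma$, and put $s=2\kappa$. The constants $c,C$ may depend on $\kappa$ and $\gamma$. The learner keeps every choice of witnesses that looks independent. We show that few of these choices differ substantially.

### B.1 Candidates

In this appendix, $\mathbb E$ and $\mu$ refer to the empirical distribution of the positive bags. Let $\mathcal H_s=\{h\in\mathcal H:\mu(h)\le s\}$.

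An *assignment* $j$ selects an instance $X_j$ from every sampled positive bag. Write $Z_j$ for the rest of the bag and $P_j$ for the law of $X_j$. Then $P_j\le\mu$. Two assignments are *$\sigma$-separated* if $|P_i(h)-P_j(h)|>\sigma$ for some $h\in\mathcal H_s$.

A set is *simple* if it is a Boolean combination of at most $u$ sets $\{h_1+\dots+h_l\ge t\}$, with $h_i\in\mathcal H$ and $l\le uk$. The constant $u=u(\kappa,\gamma)$ is chosen last, large enough to cover all the sets used below.

A *$(q,K)$-test* is a function $\Phi(x,Z)\in[-1,1]$ that depends only on $1_{A_i}(x)$ and $\min(Z(A_i),K)$, for $q$ simple sets $A_i$. When $K=k$ we call it a *test on $q$ sets*. Assignment $j$ *passes with tolerance $\eta$* if

$$|\mathbb E\Phi(X_j,Z_j)-\mathbb E\Phi(X',Z_j)|\le\eta,$$

where $X'\sim P_j$ is independent of $Z_j$.

A *candidate* is an assignment $j$ with a classifier $h_j\in\mathcal H_s$ such that:

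1. $p_j:=P_j(h_j)\ge1/2+\gamma$, and, if $\kappa=1$, also $\mu(h_j)\le2p_j-1/2$;
2. it passes all $(q_0,K_0)$-tests with tolerance $\eta_0$, where $q_0,K_0,\eta_0$ are constants;
3. it passes all tests on $q_1$ sets with tolerance $\eta_1$.

Truncating $q$ counts of mean at most $s'$ at $K_0$ has an effect with probability at most $qs'/K_0$. So suitable constants in condition 2 ensure the following.

> **(∗)** Candidates pass all tests on any prescribed constant number of sets of prescribed constant $\mu$-mass, with any prescribed constant tolerance.

### B.2 Few Candidates Share a Seed

**Lemma 1.** *Let $b\ge0$, let $M\ge3(b+2)/\gamma$ be an integer, and let $I=[-1+\gamma,1/2]$. There is $\tau=\tau(b,M)>0$ such that every polynomial $F$ with $|F|\le1$ on the unit disc and $|F(1/2)|\ge e^{-b}$ satisfies:*

*(i) $\max_i|F(z_i)|\ge\tau\sigma^M$ for any $M$ points of $I$ at mutual distance at least $\sigma\le1$;*

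*(ii) $\max_{m<M}|F^{(m)}(z)|\ge\tau$ for every $z\in I$.*

*Proof.* Define $\tau$ by $M2^M\tau=e^{-b}/2$. If (i) or (ii) fails, the corresponding Lagrange or Taylor polynomial $F_0$ of degree below $M$ has modulus at most $e^{-b}/2$ on the disc. Then $F-F_0$ is bounded by $2$ and has $M$ zeros in $I$, counted with multiplicity.

Divide by their Blaschke factors and apply the maximum principle. Each factor has modulus $(1/2-z)/(1-z/2)\le1-\gamma/3$ at $1/2$. This gives $e^{-b}/2\le2(1-\gamma/3)^M\le2e^{-b-2}$, which is false. ∎

**Lemma 2.** *Let $s'\ge s$, $0<\gamma'\le1/2$ and $M=\lceil(9s'+6)/\gamma'\rceil$. Let $A$ be a union of a bounded number of members of $\mathcal H$, with $\mu(A)\le s'$. Suppose that $M$ pairwise $\sigma$-separated assignments satisfy $P_j(A)\ge1/2+\gamma'$. Then one of them fails, with tolerance $c(s',\gamma')\sigma^M$, a test on $2M^2$ sets of mass at most $s'+M^2s$.*

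*Proof.* Choose a separating set for each pair. These sets and $A$ partition their union $\Omega$ into at most $2^{M^2}$ cells. Put $\theta=\gamma'/(4M^2)$. Let $\psi$ vanish outside $\Omega$. On each cell $\omega$, give it an independent uniform value $\psi_\omega\in\{\theta i/M^2:0\le i<M^2\}$. Define

$$f_z=(1-\theta)z\,1_A+1_{A^c}-\psi,\qquad F(z)=\mathbb E\prod_{x\in B}f_z(x).$$

Then $|F|\le1$ on the disc. Jensen's inequality gives $F(1/2)\ge\exp(-2s'-2\theta M^2s)\ge e^{-3s'}$. With $a_j=P_j(A)$, the mean $P_jf_z$ vanishes at

$$z_j=\frac{P_j\psi-1+a_j}{(1-\theta)a_j}\in[-1+\gamma',1/2].$$

For a pair $i,j$, put $e_\omega=P_i(\omega)/a_i-P_j(\omega)/a_j$ and $e_0=1/a_i-1/a_j$. Then

$$(1-\theta)(z_i-z_j)=\sum_\omega\psi_\omega e_\omega-e_0.$$

The separating set $g$ satisfies $P_i(g)-P_j(g)=a_i\sum_{\omega\subset g}e_\omega-a_iP_j(g)e_0$, so $\sum|e_\omega|+|e_0|>\sigma$.

If $\sum|e_\omega|\le\sigma/4$, then $|z_i-z_j|\ge\sigma/2$. Otherwise some $|e_\omega|$ exceeds $2^{-M^2-2}\sigma$. Given the other values of $\psi$, at most one value of $\psi_\omega$ makes $|z_i-z_j|<|e_\omega|\theta/(2M^2)$. By a union bound over pairs, some $\psi$ makes all distances at least $c\sigma$.

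Lemma 1(i) now gives $|F(z_j)|\ge c\sigma^M$ for some $j$. The test $f_{z_j}(x)\prod_{y\in Z}f_{z_j}(y)$ has mean $F(z_j)$ under assignment $j$, and mean zero when $X_j$ is replaced by $X'$. It uses only the level sets of $(1_A,\psi)$ in $\Omega$. ∎

### B.3 Few Candidates Meet a Fixed Classifier

The next lemma replaces $1/2+\gamma'$ by any positive constant. If many candidates met one set, each would have a common part and a private part. The counts in these two parts would be nearly independent after conditioning. This is incompatible with a witness that can fall in either part.

**Lemma 3.** *For every $\rho>0$ there are $M_0=M_0(\kappa,\gamma,\rho)$ and constants in condition 2 with the following property. For every $h_0\in\mathcal H_s$, any family of pairwise $\gamma/2$-separated candidates with $P_j(h_0)\ge\rho$ has fewer than $M_0$ members.*

*Proof.* For each $t\ge0$, let $\ell(t)$ be a large integer, specified at the end in terms of $t,\kappa,\gamma,\rho$. Put $t_0=0$, $t_{i+1}=t_i+\ell(t_i)^2$ and $t_*=t_{\lceil8/\gamma\rceil}$. Let $T=t_*+M$, where $M$ is given by Lemma 2 for $s'=(t_*+1)s$ and $\gamma'=\gamma/4$. Choose $\xi>0$ with $\xi\le\gamma/16$ and $\xi\le1/\ell(t)$ for all $t\le t_*$.

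*Selecting a sequence.* Suppose that the family is large enough. Choose candidates $1,\dots,T$ in turn, and write $U_t=h_0\cup\dots\cup h_t$. Before choosing candidate $t+1$, group the remaining candidates by $P_j(U_t)$ into intervals of length $\xi$, and keep the largest group.

The numbers $\alpha_t=P_T(U_t)$ are nondecreasing, and $|P_j(U_t)-\alpha_t|\le\xi$ whenever $j>t$. By Lemma 2 and (∗),

$$\alpha_t\le1/2+\gamma/4+\xi\qquad(t\le t_*).$$

By pigeonhole, some $t=t_i<t_*$ has $\alpha_{t+\ell^2}-\alpha_t\le\gamma/8$, where $\ell=\ell(t)$. Some $t'\in[t,t+\ell^2-\ell]$ then has $\alpha_{t'+\ell}-\alpha_{t'}\le1/\ell$.

*Conditioning.* Put $A=U_t$, $D_j=h_j\setminus U_{j-1}$ and $\zeta_j=(B(D_{t'+1}),\dots,B(D_{j-1}))$. The entropy of $B(A)$ is at most $1+\mu(A)\le s_t:=1+(t+1)s$. By the chain rule for mutual information, some $j\in(t',t'+\ell]$ satisfies

$$\mathrm I\big(B(A);B(D_j)\mid\zeta_j\big)\le s_t/\ell.$$

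Let $\alpha=P_j(A)$ and $\beta=P_j(D_j)$. The bounds above give

$$P_j(U_{j-1})\le\tfrac12+\tfrac\gamma2,\qquad P_j(U_{j-1}\setminus A)\le\tfrac\gamma4,\qquad P_j(U_{j-1}\setminus U_{t'})\le\tfrac3\ell.$$

Consequently $\alpha\ge\rho$, $\beta\ge\gamma/2$ and $\alpha+\beta\ge1/2+\gamma/2$.

Put $z_0=1-1/(\alpha+\beta)\in[-1+\gamma,0]$. For $|y|\le\gamma/2$, let $a=z_0+\beta y$ and $z=z_0-\alpha y$. The function equal to $a$ on $A$, to $z$ on $D_j$ and to $1$ elsewhere has $P_j$-mean zero. Removing $X_j$ changes $\zeta_j$ with probability at most $3/\ell$. So (∗), with tolerance $1/\ell$, gives

$$\big|\mathbb E\,\varphi(\zeta_j)\,a^{B(A)}z^{B(D_j)}\big|\le7/\ell\qquad\text{for all }|\varphi|\le1.$$

Let $G_1,G_2$ be the generating functions of $B(A)$ and $B(D_j)$ given $\zeta_j$. Pinsker's inequality yields

$$\mathbb E\,|G_1(z_0+\beta y)\,G_2(z_0-\alpha y)|\le7/\ell+\sqrt{2s_t/\ell}.\tag{5}$$

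*Contradiction.* With probability at least $1/2$, both conditional means are at most $4s_t$. Probability generating functions with this bound on the mean form a compact set under locally uniform convergence in the open disc. None vanishes on an interval. The pair $(\alpha,\beta)$ also lies in a compact set, on which both coordinates are positive. Therefore, on this event,

$$\int_{-\gamma/2}^{\gamma/2}|G_1(z_0+\beta y)G_2(z_0-\alpha y)|\,dy\ge\tau_t,$$

where $\tau_t>0$ depends only on $t,\kappa,\gamma,\rho$. Choosing $\ell(t)$ to make the right side of (5) smaller than $\tau_t/2$ gives a contradiction. ∎

### B.4 Count the Candidates

Write $(N)_m=N(N-1)\cdots(N-m+1)$. A term containing $(N)_m$ is zero when $N<m$.

**Lemma 4.** *Let $J$ consist of $r\ge2$ candidates with $P_j(h_i)\le1/(8r)$ for $i\ne j$, and let $q_1\ge2r+1$. Let $z_j\in[-1,1]$ and $f=\prod_{j\in J}z_j^{h_j}$. For every simple $E\subset\bigcap_Jh_j$ and $0\le m<r$,*

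$$\Big|\mathbb E\,(B(E))_m\prod_{j\in J}z_j^{B(h_j)-m}\Big|\le C_rk^m\Big(\eta_1+\max_{j\in J}|P_jf|\Big).$$

*Proof.* The mean on the left is $\Lambda(1_E,\dots,1_E)$, where

$$\Lambda(g_1,\dots,g_m)=\mathbb E\sum_{(x_1,\dots,x_m)}\ \prod_lg_l(x_l)\prod_{y\in B-\{x_1,\dots,x_m\}}f(y).$$

The sum is over ordered tuples of distinct members of $B$.

Let $h_j^\circ=h_j\setminus\bigcup_{i\ne j}h_i$. The matrix $(P_i(h_j^\circ))$ has diagonal entries at least $3/8$ and off-diagonal row sums at most $1/8$. Hence there are linear combinations $e_j$ of the $h_i^\circ$ with $P_ie_j=1\{i=j\}$ and $|e_j|\le4$. Write $1_E=e_0+\sum_jP_j(E)e_j$, so that $P_ie_0=0$ for all $i$.

Expand $\Lambda$ multilinearly. Since $m<r$, each resulting term omits some $e_j$ with $j\in J$. All its arguments then have $P_j$-mean zero. Its integrand is $C_rk^m$ times a test on the $2r+1$ sets $E,h_i,h_i^\circ$.

Replace $X_j$ by an independent copy, at cost $C_rk^m\eta_1$. Every summand contains this copy through exactly one factor, either some $g_l$ or $f$. The mean is therefore at most $C_rk^m|P_jf|$ in modulus. ∎

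Let $r$ be the least even integer with $r\ge3(s+2)/\gamma$.

**Lemma 5.** *For suitable constants, any family of pairwise $\gamma/2$-separated candidates has size at most*

*(a) $\exp(Ck^{5r^2})$, if $q_1\ge2r+1$ and $\eta_1\le ck^{-r^2}$;*

*(b) $Ck$, if $\kappa=1$, $q_1\ge5$ and $\eta_1\le ck^{-2}$.*

*Proof.* Put $\rho=\min(\gamma/(8r),\gamma/1024)$. Draw an arc from $i$ to $j\ne i$ when $P_j(h_i)\ge\rho$. By Lemma 3, out-degrees are below $M_0$. Passing to an independent set loses a factor of at most $2M_0$. So we may assume that $P_j(h_i)<\rho$ whenever $i\ne j$.

*Part (a).* Let $\pi_j=dP_j/d\mu\in[0,1]$ and $v_j=(\pi_j,\pi_jh_j,h_j)\in L^2(\mu)^3$. Then $\|v_j\|^2\le2+s$. Put $\theta=ck^{-r^2}$. We first find a subfamily on which, for uniform $j$,

$$\operatorname{Var}\langle v_j,g\rangle\le\theta^2\|g\|^2\quad\text{for all }g.\tag{6}$$

Suppose that a unit vector $g$ violates (6). Split the family by the sign of $Y=\langle v_j-\bar v,g\rangle$, where $\bar v$ is the mean. Since $|Y|\le C$, its positive and negative parts both have mean at least $c\theta^2$. Each part of the family therefore has relative size at least $c\theta^2$, and its mean is at distance at least $c\theta^2$ from $\bar v$.

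Passing to one of the two parts raises $\|\bar v\|^2$ by at least $c\theta^4$. This can happen only $C\theta^{-4}$ times. So (6) holds on a subfamily of relative size at least $\exp(-C\theta^{-5})$. It remains to show that this subfamily has fewer than $1/\theta$ members.

Suppose not, and draw $j_1,\dots,j_r$ from it independently. A repetition has probability at most $r^2\theta$. For $z\in[-1,1]$ and $f=\prod_lz^{h_{j_l}}$,

$$P_{j_1}f=\int\big(\pi_{j_1}-(1-z)\pi_{j_1}h_{j_1}\big)\prod_{l\ge2}\big(1-(1-z)h_{j_l}\big)\,d\mu.$$

The factors are independent and bounded by one, and each is affine in the corresponding $v_{j_l}$. Replace them by their means one at a time, using (6) and $\mu(\mathcal X)\le k$. This shows that $P_{j_1}f$ is within $C\theta\sqrt k$, on average, of its mean $Q(z)$. By symmetry the same holds for each $P_{j_l}f$.

The polynomial $Q(z)$ is within $2r\rho+2r^2\theta\le\gamma/2$ of $1-(1-z)\bar p$, where $\bar p\ge1/2+\gamma$ is the mean of the $p_j$. It is thus negative at $-1+\gamma$ and positive at $1/2$. Fix a root $z$ between these points.

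For $m<r$ and an ordered $m$-tuple $\mathbf x$ of distinct members of $B$, put

$$\varphi(B,\mathbf x)=\operatorname{avg}_j\,1\{\mathbf x\subset h_j\}\,z^{B(h_j)-m}.$$

Expand the $r$-th power and apply Lemma 4 with $E=\bigcap_lh_{j_l}$. Bounding the terms with repetitions by $k^m$, we get

$$\mathbb E\sum_{\mathbf x}\varphi^r\le Ck^m(\eta_1+\theta\sqrt k).$$

Let $G$ be the average of the generating functions of the counts $B(h_j)$. Then $G^{(m)}(z)=\mathbb E\sum_{\mathbf x}\varphi$. Since $r$ is even, Hölder's inequality gives

$$|G^{(m)}(z)|^r\le Ck^{mr}(\eta_1+\theta\sqrt k).$$

The right side is an arbitrarily small constant when the constants in $\eta_1$ and $\theta$ are small. As $G(1/2)\ge e^{-s}$, this contradicts Lemma 1(ii).

*Part (b).* Here $s=2$. Suppose that the family contains $L=200k$ candidates. Put $z_j=1-1/p_j\in[-1+2\gamma,0]$ and $w_j(B,x)=h_j(x)z_j^{B(h_j)-1}$. The calculation of Theorem 1, together with conditions 1 and 3, gives

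$$\mathbb E\sum_{x\in B}w_j\ \ge\ p_j\,\mathbb Ez_j^{Z_j(h_j)}-k\eta_1\ \ge\ 2p_j-\mu(h_j)-k\eta_1\ \ge\ \tfrac14.\tag{7}$$

Fix $i\ne j$. Let $z_i',z_j'$ be within $4\rho$ of $z_i,z_j$, and put $f=(z_i')^{h_i}(z_j')^{h_j}$. Then $P_if=p_i(z_i'-z_i)+e_i$ with $|e_i|\le2\rho$, and likewise for $j$. The continuous map $(z_i',z_j')\mapsto(z_i-e_i/p_i,\ z_j-e_j/p_j)$ sends this square into itself. At a Brouwer fixed point, $P_if=P_jf=0$.

Apply Lemma 4 to this pair with $m=1$, and use (4) to return to $z_i,z_j$. For every simple $E\subset h_i\cap h_j$,

$$\Big|\mathbb E\sum_{x\in B\cap E}w_iw_j\Big|\le\frac{8\rho}{\gamma}\mu(E)+Ck\eta_1.$$

Let $S=\sum_jh_j$. Where $S\ge1$, we have $1/S=\sum_{t\ge1}1\{S\le t\}/(t(t+1))$. Take $E=h_i\cap h_j\cap\{S\le t\}$, average over $t$ with these weights, and sum over pairs. The diagonal terms total at most $\mu(\mathcal X)\le k$, and $\int S\,d\mu\le2L$. Hence

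$$\mathbb E\sum_{x\in B:\,S(x)\ge1}\frac{(\sum_jw_j)^2}{S(x)}\le k+\frac L{64}+CL^2k\eta_1.$$

By (7) and Cauchy–Schwarz, the left side is at least $(L/4)^2/(2L)=L/32$. Thus $3k\le k+Ck^3\eta_1$, which is false for $\eta_1\le ck^{-2}$. ∎

### B.5 Complete the Proof

*The truth is a candidate.* The Boolean $(q,K)$-tests have VC dimension $O_{q,u}(dk\log(2k)+(K+1)^q)$. Indeed, a test uses $O_{q,u}(k)$ members of $\mathcal H$, each with at most $(eNk/d)^d$ traces on $N\ge d$ bags. It then applies one of $2^{2^q(K+1)^q}$ output rules.

Real-valued tests lie in the convex hull of the sign-valued ones. Every test is also a sum of $2^q$ products of a function of $x$ and a function of $Z$. The VC uniform convergence theorem therefore controls both means in the definition of passing. So the true assignment satisfies conditions 2 and 3, with probability $1-\delta/4$, once

$$n\ge C\eta_1^{-2}\big(dk\log(2k)+(k+1)^{q_1}+\log(1/\delta)\big).\tag{8}$$

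With $Ck^2\varepsilon^{-2}(d\log(2k)+\log(1/\delta))$ bags, the empirical versions of $P,\mu,\mu^-$ are also uniformly accurate on $\mathcal H$ to $\min(\varepsilon,\gamma)/16$, with probability $1-\delta/4$. By (1), the true assignment with $h^*$ then satisfies $h^*\in\mathcal H_s$ and condition 1.

*The learner.* Take a maximal family of pairwise $\varepsilon/8$-separated candidates. For each member $j$, output a minimizer over $\mathcal H_s$ of the empirical version of (1), with $P_j$ in place of $P$. By maximality, some member is within $\varepsilon/8$ of the true assignment on $\mathcal H_s$. Its risk estimate is uniformly accurate to $\varepsilon/2$ there, so its output has risk at most $R^*+\varepsilon$.

*The list size.* Take a maximal $\gamma/2$-separated subfamily, whose size is bounded by Lemma 5. Every member $j$ of the larger family satisfies $P_j(h_i)\ge1/2+\gamma/2$ for some $i$ in this subfamily. Apply Lemma 2 with $A=h_i$, $s'=s$ and $\gamma'=\gamma/2$. Each $i$ accounts for fewer than $M_1=O(\kappa/\gamma)$ members, provided that the test in that lemma is passed.

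For (a), take $q_1=\max(2r+1,2M_1^2)$ and $\eta_1=c\min(k^{-r^2},\varepsilon^{M_1})$. Then (8) gives the stated bound.

For (b), run the learner with accuracy $\gamma$. The test in Lemma 2 is now covered by (∗), so $q_1=5$ and $\eta_1=ck^{-2}$ suffice. By (8), $C(d+\log(1/\delta))k^9$ bags give $Ck$ classifiers, one of risk at most $1/2-\gamma$. Apply the procedure of Theorem 2 to each of them, using fresh bags, and discard any for which it is undefined. ∎

## C Proof of Theorem 4

We assume $\gamma\le1/10$ and obtain $R^*\le1/2+2\gamma$. Rescaling $\gamma$ gives the statement. Constants may depend on $\gamma$.

*The class and the witness.* Let $\mathcal X=\{o,a\}\cup\mathcal U$, where $\mathcal U=[d]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^d$, put $h_\sigma=\{a\}\cup\{(i,\sigma_i):i\le d\}$. These classifiers form a class of VC dimension $d$. Negative bags consist of $k$ copies of $o$.

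Let $V$ and $V'$ be uniform on $\mathcal U\cap h_\sigma$ and $\mathcal U\setminus h_\sigma$. Let $U=(V+V')/2$ and $A=(1-\gamma)\delta_a+\gamma U$. Neither $U$ nor $A$ depends on $\sigma$. With $\beta=\gamma^3/100$ and $W=2-\gamma+\beta$, put

$$P=\big(\delta_o+(1-\gamma)A+\beta V\big)/W.$$

*The context.* Ignore copies of $o$ for now. Regard $A,V,V'$ as commuting variables, with a monomial standing for a bag of independent draws from its factors. Multiplying series then corresponds to joining independent bags. Put $S=(1-\gamma)A+\beta V$ and $T=S+\beta V'=(1-\gamma)A+2\beta U$. Define

$$N=1+\frac{\beta(VT+V')}{(1-T)(1+S)}.$$

Its coefficients are nonnegative, because

$$\frac1{(1-T)(1+S)}=\sum_{j\ge0}\frac{(\beta V')^j}{(1-S)^j(1-S^2)}.$$

Set all three variables equal to a number $y$. The series converges at $y=1+\gamma/2$, and its derivative at $y=1$ is at most $2\beta/\gamma^2=\gamma/50$. After normalization, $N$ is therefore the law of a bag $Z_0$ whose size has an exponential tail and mean at most $\gamma/50$.

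The witness corresponds to $(1+S)/W$, and

$$(1+S)N=1+(1-\gamma)A+\frac{2\beta U}{1-T}.\tag{9}$$

The right side involves only $A$ and $U$. So the law of $\{X\}+Z_0$, with copies of $o$ deleted, does not depend on $\sigma$.

Add one independent draw from $U$ with probability $P(\mathcal U)-\mathbb EZ_0(\mathcal U)$. This number lies in $[0,\gamma]$ and does not depend on $\sigma$. By (9), the mean count is now constant on $\mathcal U$, with total $2P(\mathcal U)$. Hence

$$2P(x)-\mu(x)=\pm\frac{\beta}{Wd}\qquad(x\in\mathcal U),\tag{10}$$

with the plus sign exactly on $h_\sigma$.

To enforce the bag size, replace $Z_0$ by the empty bag if it has more than $k-2$ points. Then pad $Z$ with copies of $o$ to size $k-1$. All of $Z$ is labeled negative and is independent of $X$.

The bag law is within total variation $Ce^{-ck}$ of a law that does not depend on $\sigma$. By symmetry, each $\mu(x)$ in (10) changes by at most $Ce^{-ck}/d$. For large $k$, the quantities in (10) thus keep their signs and have modulus at least $\beta/(4d)$.

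It is optimal to include $a$ and to exclude $o$. So $h_\sigma$ is Bayes optimal, and

$$R^*\le R(\{a\})\le1-(1-\gamma)^2/W+\gamma/50\le1/2+2\gamma.$$

*The lower bound.* Draw $\sigma$ uniformly. For a small enough $c$ and $n\le e^{ck}$, we may replace the $n$ positive bags by data independent of $\sigma$, at total variation cost $1/10$.

A fully labeled bag depends on $\sigma$ only through the indices drawn from $V$ or $V'$. There is at most one such draw per bag on average. With probability at least $0.96$, the labeled bags therefore involve at most $d/4$ indices. Given the involved indices and all the data, the other signs are uniform and independent.

By Hoeffding's inequality, a fixed classifier disagrees with $h_\sigma$ on at least $3d/16$ of the points $(i,+1)$, except with probability $e^{-3d/32}$. The union bound over the list costs at most $e^{d/100-3d/32}\le1/10$ for $d\ge30$.

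With probability at least $3/4$, every classifier in the list thus has excess risk at least $(3d/16)\cdot\beta/(4d)\ge\beta/25$. This holds on average over $\sigma$, and hence for some $\sigma$. ∎
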